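# A short proof of the adaptive rate for a multiplicative separable regression function

Claude

*Autonomous unpublished manuscript*

**Abstract** Chesneau showed that a wavelet hard thresholding estimator of a regression function $h(x,y)=f(x)g(y)$ attains the unidimensional rate $(\ln n/n)^{2s_*/(2s_*+1)}$ under the mean integrated squared error (MISE), where $s_*$ is the smaller Besov smoothness of the two factors. We give a short self-contained proof for the same estimator. The setting is unchanged: i.i.d. data, noise with finite variance, a known design density bounded above and away from zero, and bounded factors whose integrals are bounded away from zero. One elementary exponential moment replaces the usual bias, fourth moment and deviation estimates. The proof covers every threshold constant greater than $2$ and all Besov parameters $p,r\ge1$, $s>\max(0,1/p-1/2)$.

**Keywords** Nonparametric regression · Multiplicative separability · Hard thresholding · Truncated mean.

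**Mathematics Subject Classification** 62G08, 62G20.

## 1 Motivations

Suppose that we observe $(Y_1,U_1,V_1),\ldots,(Y_n,U_n,V_n)$, where

$$Y_i=h(U_i,V_i)+\xi_i,\qquad h(x,y)=f(x)g(y).\tag{1}$$

The triples $(U_i,V_i,\xi_i)$ are i.i.d. and $(U_1,V_1)$ takes its values in $[0,1]^2$. The noise $\xi_1$ is independent of $(U_1,V_1)$, with $\mathbb E(\xi_1)=0$ and $\mathbb E(\xi_1^2)<\infty$. The functions $f,g:[0,1]\to\mathbb R$ are unknown, and the target is $h$.

Linton and Nielsen (1995) treated such structured models by kernels and marginal integration. Chesneau (2013, Theorem 2) proved that an adaptive wavelet estimator of $h$ converges at the unidimensional rate over Besov balls. His proof reduces the problem to two univariate ones, then invokes a general thresholding theorem of Chaubey *et al.* (2015), which carries most of the work.

The customary route to such thresholding theorems goes back to Donoho *et al.* (1996). See, e.g., Chesneau *et al.* (2011, Section 7) for a detailed account in a related model. The risk is split into four sums according to the sizes of the true and estimated coefficients. These are controlled by second and fourth moment bounds, a Bernstein-type inequality and the Cauchy-Schwarz inequality. A deterministic bound on the thresholding error shortens the argument; see Delyon and Juditsky (1996) and, recently, Khan and Randrianarisoa (2026, Appendix A.3). One then still needs a deviation inequality and a bound for the risk on the exceptional event. When the summands are truncated, as they are here, there is also a bias to control.

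Our proof removes these steps by means of the inequality

$$\exp\left(x\mathbf 1_{\{|x|\le1\}}\right)\le1+x+x^2,\qquad x\in\mathbb R.\tag{2}$$

The left side involves the truncated variable and the right side the untruncated one. So (2) gives an exponential moment centred at the *true* coefficient, and no bias term appears. We bound the thresholding loss pointwise by the ideal risk plus this exponential, and take one expectation. What remains is a single deterministic sum, which covers the unestimated resolution levels and both zones of Besov balls.

The idea behind (2) is due to Catoni (2012, Proposition 2.1), who uses nondecreasing influence functions bounded by $\ln(1+x+x^2/2)$. Hard truncation fits his computation once $x^2/2$ is replaced by $x^2$. Our pointwise bound is a variant of the deterministic one of Delyon and Juditsky (1996). The comparison with the ideal risk comes from Donoho and Johnstone (1994), and the evaluation of that risk over Besov balls is classical. The estimator and the reduction to univariate problems are those of Chesneau (2013). Our contribution is the short argument obtained by combining these ideas. The only result we import is the existence of a localized orthonormal wavelet basis.

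Section 2 lists the assumptions. Section 3 states two risk bounds that do not involve wavelets. The estimator and the main theorem are in Section 4, and Section 5 contains all the proofs.

## 2 Assumptions and notations

We write $\|\cdot\|_2$ for the norm of $\mathbb L^2([0,1])$ or $\mathbb L^2([0,1]^2)$, and $(v\otimes w)(x,y)=v(x)w(y)$. Put

$$e_o=\int_0^1f(x)dx,\qquad e_*=\int_0^1g(y)dy,\qquad \mu=e_oe_*,\qquad F=e_*f,\qquad G=e_og,$$

so that $F\otimes G=\mu h$. We work under the four hypotheses of Chesneau (2013), in which all constants are positive.

**(H1)** $|f|\le C_1$ on $[0,1]$.

**(H2)** $|g|\le C_2$ on $[0,1]$.

**(H3)** $(U_1,V_1)$ has a known density $q$ with $c_3\le q\le C_3$ on $[0,1]^2$.

**(H4)** $|\mu|\ge\omega$.

As in that paper, the estimator is calibrated with $\omega$ and

$$C_*=\sqrt{2(C_3/c_3^2)\left(C_1^2C_2^2+\mathbb E(\xi_1^2)\right)},$$

both taken as known. For $v\in\mathbb L^2([0,1])$, let

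$$W_i(v)=\frac{Y_i\,v(U_i)}{q(U_i,V_i)},\qquad Z_i(v)=\frac{Y_i\,v(V_i)}{q(U_i,V_i)}.$$

## 3 MISE results

Theorem 1 is the reduction of Chesneau (2013, Theorem 1). We reprove it in a few lines.

**Theorem 1** *Assume* (1) *and* **(H1)**-**(H4)**. *Given any estimators $\tilde f$ and $\tilde g$ with values in $\mathbb L^2([0,1])$, set*

$$\hat h=\frac{\tilde f\otimes\tilde g}{\tilde e}\,\mathbf 1_{\{|\tilde e|\ge\omega/2\}},\qquad \tilde e=\frac1n\sum_{i=1}^n\frac{Y_i}{q(U_i,V_i)},\tag{3}$$

*and write $\Delta_1=\|\tilde f-F\|_2$, $\Delta_2=\|\tilde g-G\|_2$. Then*

$$\mathbb E\big(\|\hat h-h\|_2^2\big)\le C\left(\mathbb E(\Delta_1^2)+\mathbb E(\Delta_2^2)+\mathbb E(\Delta_1^2\Delta_2^2)+\frac1n\right),$$

*where $C$ depends only on $C_1$, $C_2$, $C_*$ and $\omega$.*

Proposition 1, which concerns a single coefficient, is the core of the paper.

**Proposition 1** *Let $m\ge2$, $\lambda=\sqrt{\ln m/m}$, $\sigma>0$, $t=\sigma\lambda$ and $\kappa>2$. Let $W_1,\ldots,W_m$ be i.i.d. with $\mathbb E(W_1)=\beta$ and $\mathbb E(W_1^2)\le\sigma^2$, and set*

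$$\hat\beta=\frac1m\sum_{i=1}^mW_i\mathbf 1_{\{|W_i|\le\sigma/\lambda\}}.$$

*Then, with $K=\big((\kappa+2)/\min(1,\kappa-2)\big)^2$,*

$$\mathbb E\left(\big(\hat\beta\mathbf 1_{\{|\hat\beta|\ge\kappa t\}}-\beta\big)^2\right)\le K\left(\min(\beta^2,t^2)+\frac{2t^2}m\right).$$

## 4 Adaptive wavelet estimation

### 4.1 Wavelet basis on $[0,1]$

We use the boundary-corrected Daubechies wavelets of Cohen *et al.* (1993), through two properties only.

- For some integer $\tau\ge0$, the functions $\phi_{\tau,k}$ ($0\le k<2^\tau$) and $\psi_{j,k}$ ($j\ge\tau$, $0\le k<2^j$) form an orthonormal basis of $\mathbb L^2([0,1])$.
- For some constant $A$, each $\psi_{j,k}$ vanishes outside an interval of length at most $A2^{-j}$.

By the Cauchy-Schwarz inequality, these properties give

$$\int_0^1|\psi_{j,k}(x)|dx\le\sqrt A\,2^{-j/2}.\tag{4}$$

### 4.2 Besov balls

Let $s,M>0$ and $p,r\in[1,\infty]$. The ball $B^s_{p,r}(M)$ consists of the functions $v$ whose coefficients $\alpha_{\tau,k}=\int_0^1v\phi_{\tau,k}$ and $\beta_{j,k}=\int_0^1v\psi_{j,k}$ satisfy

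$$2^{\tau(1/2-1/p)}\|(\alpha_{\tau,k})_k\|_{\ell^p}+\left\|\left(2^{j(s+1/2-1/p)}\|(\beta_{j,k})_k\|_{\ell^p}\right)_{j\ge\tau}\right\|_{\ell^r}\le M.$$

Up to the labelling of the radius, this is the definition in Chesneau (2013). Since power means increase with their exponent, it implies

$$\left(2^{-j}\sum_{k=0}^{2^j-1}|\beta_{j,k}|^{\bar p}\right)^{1/\bar p}\le M2^{-j(s+1/2)},\qquad j\ge\tau,\quad \bar p=\min(p,2).\tag{5}$$

### 4.3 Hard thresholding estimators

Let $n\ge4$, $a_n=\lfloor n/2\rfloor$, $b_n=n-a_n$ and $\lambda_n=\sqrt{\ln a_n/a_n}$. Define the integer $j_1$ by $2^{j_1}\le\lambda_n^{-2}<2^{j_1+1}$. The first half of the sample provides

$$\hat\alpha_{\tau,k}=\frac1{a_n}\sum_{i=1}^{a_n}W_i(\phi_{\tau,k}),\qquad
\hat\beta_{j,k}=\frac1{a_n}\sum_{i=1}^{a_n}W_i(\psi_{j,k})\mathbf 1_{\{|W_i(\psi_{j,k})|\le C_*/\lambda_n\}},$$

and $F$ is estimated by

$$\tilde f=\sum_{k=0}^{2^\tau-1}\hat\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_{k=0}^{2^j-1}\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\kappa C_*\lambda_n\}}\psi_{j,k}.\tag{6}$$

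The double sum is empty if $j_1<\tau$.

The estimator $\tilde g$ of $G$ is given by the same formulas applied to $Z_{a_n+1},\ldots,Z_n$. The sample size $b_n$ replaces $a_n$, also in $\lambda_n$ and $j_1$, and a constant $\kappa_*$ replaces $\kappa$. Being built on disjoint parts of the sample, $\tilde f$ and $\tilde g$ are independent.

### 4.4 Rate of convergence

**Theorem 2** *Assume* (1) *and* **(H1)**-**(H4)**. *Let $\hat h$ be* (3), *with $\tilde f$ and $\tilde g$ as in Section 4.3 and $\kappa,\kappa_*>2$. Let $f\in B^{s_1}_{p_1,r_1}(M_1)$ and $g\in B^{s_2}_{p_2,r_2}(M_2)$, where, for $i\in\{1,2\}$,*

$$M_i>0,\qquad p_i,r_i\in[1,\infty],\qquad s_i>\max\left(0,\frac1{p_i}-\frac12\right).$$

*Then, for every $n\ge4$ and with $s_*=\min(s_1,s_2)$,*

$$\mathbb E\left(\int_0^1\!\!\int_0^1\big(\hat h(x,y)-h(x,y)\big)^2dxdy\right)\le C\left(\frac{\ln n}n\right)^{2s_*/(2s_*+1)}.$$

*The constant $C$ depends only on $C_1,C_2,C_*,\omega,\kappa,\kappa_*$, the basis and the parameters of the two balls.*

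**Remark 1** Theorem 2 contains Chesneau (2013, Theorem 2). That result assumes $\{p_i\ge2,\ s_i>0\}$ or $\{p_i\in[1,2),\ s_i>1/p_i\}$, and sufficiently large $\kappa,\kappa_*$. The thresholding theorem quoted in its appendix asks for $\kappa\ge2+8/3+2\sqrt{4+16/9}\approx9.47$.

## 5 Proofs

Below, $C$ stands for constants that depend only on the quantities listed in the statement being proved.

We first record two moments. If $\|v\|_2=1$, then, as $\xi_1$ is centred and independent of $(U_1,V_1)$,

$$\begin{aligned}
\mathbb E(W_1(v))&=\int_0^1\!\!\int_0^1h(x,y)v(x)\,dxdy=\int_0^1F(x)v(x)dx,\\
\mathbb E(W_1(v)^2)&=\int_0^1\!\!\int_0^1\frac{h(x,y)^2+\mathbb E(\xi_1^2)}{q(x,y)}\,v(x)^2dxdy\le\frac{C_1^2C_2^2+\mathbb E(\xi_1^2)}{c_3}\le C_*^2.
\end{aligned}\tag{7}$$

The same holds for $Z_1(v)$, with $G$ in place of $F$.

**Proof of Theorem 1.** Let $R=1/\tilde e$ if $|\tilde e|\ge\omega/2$, and $R=0$ otherwise. Then

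$$|R|\le\frac2\omega,\qquad |R\mu-1|\le\frac2\omega|\tilde e-\mu|.$$

Indeed, $R\mu-1=R(\mu-\tilde e)$ in the first case, and $|\tilde e-\mu|\ge\omega/2$ in the second by **(H4)**. Since $F\otimes G=\mu h$,

$$\hat h-h=R\left((\tilde f-F)\otimes\tilde g+F\otimes(\tilde g-G)\right)+(R\mu-1)h.$$

The norms of $F$, $G$ and $h$ are at most $C_1C_2$, and $\|\tilde g\|_2\le\Delta_2+C_1C_2$. Therefore

$$\|\hat h-h\|_2\le\frac2\omega\Big(\Delta_1\Delta_2+C_1C_2\big(\Delta_1+\Delta_2+|\tilde e-\mu|\big)\Big).$$

Now square and take expectations. By (7) with $v=1$, we have $\mathbb E((\tilde e-\mu)^2)\le C_*^2/n$, and the result follows. □

**Proof of Proposition 1.** Inequality (2) holds for $|x|\le1$ because $\sum_{\ell\ge2}1/\ell!<1$, and for $|x|>1$ because then $x+x^2>0$.

Put $z=(\hat\beta-\beta)/t$ and $X_i=\lambda W_i/\sigma$. Then $\mathbb E(X_1^2)\le\lambda^2$ and

$$\sum_{i=1}^m\left(X_i\mathbf 1_{\{|X_i|\le1\}}-\mathbb E(X_1)\right)=m\lambda^2z=z\ln m.$$

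Independence, (2) and $1+y\le\exp(y)$ give

$$\mathbb E(m^z)\le\Big(\exp(-\mathbb E(X_1))\big(1+\mathbb E(X_1)+\lambda^2\big)\Big)^m\le\exp(m\lambda^2)=m.$$

Replacing each $W_i$ by $-W_i$ changes $z$ into $-z$. Hence

$$\mathbb E\big(m^{|z|}\big)\le2m.\tag{8}$$

Let $u=\beta/t$. The error of the thresholded estimator, in units of $t$, is

$$D=\left|(u+z)\mathbf 1_{\{|u+z|\ge\kappa\}}-u\right|.$$

If the coefficient is kept then $D=|z|$, and otherwise $D=|u|<\kappa+|z|$. So $D\le\kappa+|z|$ always.

- Let $|z|\le2$. Then $D\le\kappa+2$. If moreover $|u|<\kappa-2$, the coefficient is discarded and $D=|u|$. Thus $D\le\frac{\kappa+2}{\kappa-2}|u|$ for every $u$, and so $D^2\le K\min(u^2,1)$.
- Let $|z|>2$. As $\kappa+2>4$ and $\exp(1/2)<2\le m$,
$$D^2\le(\kappa+2)^2\left(1+\frac{|z|-2}4\right)^2\le K\exp\left(\frac{|z|-2}2\right)\le Km^{|z|-2}.$$

In both cases,

$$D^2\le K\left(\min(u^2,1)+m^{|z|-2}\right).$$

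Take the expectation, apply (8) and multiply by $t^2$. □

**Proof of Theorem 2.** We begin with $\tilde f$. Write $m=a_n$, $\lambda=\lambda_n$, $t=C_*\lambda$ and $s=s_1$, and let $\beta_{j,k}$ be the wavelet coefficients of $F$. By Parseval's identity, $\mathbb E(\Delta_1^2)$ is the sum of the mean squared errors of all the coefficients.

- By (7), each of the $2^\tau$ estimators $\hat\alpha_{\tau,k}$ is unbiased, with variance at most $C_*^2/m$.
- The levels $\tau\le j\le j_1$ contain at most $2/\lambda^2$ coefficients. By (7) and Proposition 1 with $\sigma=C_*$, each contributes at most $K\big(\min(\beta_{j,k}^2,t^2)+2C_*^2\lambda^2/m\big)$.
- At a level $j>j_1$, we have $2^{-j/2}<\lambda$. So $|F|\le C_1C_2$ and (4) give $|\beta_{j,k}|\le Ct$. Each coefficient therefore contributes $\beta_{j,k}^2\le C\min(\beta_{j,k}^2,t^2)$.

Adding up,

$$\mathbb E(\Delta_1^2)\le C\left(\frac1m+S\right),\qquad S=\sum_{j\ge\tau}\sum_{k=0}^{2^j-1}\min(\beta_{j,k}^2,t^2).\tag{9}$$

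To bound $S$, note that $F$ satisfies (5) with $M=C_2M_1$ and $\bar p=\min(p_1,2)$. Set

$$\delta=\bar p\,(s+1/2)-1,\qquad L=t^{-2/(2s+1)}.$$

The hypothesis on $s_1$ says exactly that $\delta>0$, and we have $t^{-\bar p}=L^{1+\delta}$. Level $j$ contributes at most $t^22^j$ to $S$. By $\min(\beta^2,t^2)\le t^{2-\bar p}|\beta|^{\bar p}$ and (5), it also contributes at most $M^{\bar p}t^2L^{1+\delta}2^{-j\delta}$. Summing two geometric series,

$$S\le t^2\sum_{j\ge\tau:\,2^j\le L}2^j+M^{\bar p}t^2L^{1+\delta}\sum_{j\ge\tau:\,2^j>L}2^{-j\delta}\le\left(2+\frac{M^{\bar p}}{1-2^{-\delta}}\right)t^2L.\tag{10}$$

Here $t^2L=(C_*^2\ln m/m)^{2s/(2s+1)}$ and $n/3\le m\le n$. Let $\rho_n=(\ln n/n)^{2s_*/(2s_*+1)}$, so that $1/n\le\rho_n\le1$. Since $s\ge s_*$, (9) and (10) give $\mathbb E(\Delta_1^2)\le C\rho_n$. The same argument, with $G$, the $Z_i$ and $m=b_n$, gives $\mathbb E(\Delta_2^2)\le C\rho_n$.

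Finally, the independence of $\tilde f$ and $\tilde g$ yields

$$\mathbb E(\Delta_1^2\Delta_2^2)=\mathbb E(\Delta_1^2)\,\mathbb E(\Delta_2^2)\le C\rho_n^2\le C\rho_n.$$

All four terms in the bound of Theorem 1 are thus at most $C\rho_n$. □
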